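\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amthm}
\usepackage{booktabs,array,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Second-Moment Clock Sets the Shuffle-Seed Budget\\ of Smooth One-Pass Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinking data-order noise by a factor $\delta$ takes $\delta^{-2}$ independent shuffle seeds. We determine, up to one logarithm, how many training runs it takes when the orders can be chosen. Training is one pass over $N$ blocks at a learning rate of order $1/N$. The losses may be nonconvex and the dimension is arbitrary, but the gradients are bounded and have $r\ge2$ bounded derivatives. A protocol sees only a smooth final readout of each run, with Gaussian evaluation noise below the target accuracy. For AdamW with a smooth preconditioner and polynomially large $N$, the worst-case number of runs needed to estimate the shuffle-averaged readout within $\delta/\sqrt N$ has order
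\[
\delta^{-2/(2r+1)}+(1-\beta_2)\,\delta^{-2},
\]
where the lower bound on the second term loses a logarithm of the evaluation precision. For SGD and fixed-$\beta$ momentum the second term is absent, and $O(\log^2(1/\delta))$ runs suffice on uniformly analytic losses. For AdamW it is forced by linear losses in one dimension, against every adaptive protocol. On analytic problems the two budgets are therefore exponentially far apart. The upper bounds come from a coupling of shuffles that never looks at the data and gives each run an exactly uniform order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How many training runs does it take to remove shuffle order from a comparison? \citet{sweeney} shows that optimizer state advancing on the step clock makes order a first-order effect over a fixed window, for plain momentum as well as for AdamW. That paper turns the resulting standard deviation $\sigma_{\mathrm{ord}}$ into a budget of about $15.7(\sigma_{\mathrm{ord}}/\Delta)^2$ independent seeds for resolving a gap $\Delta$. The experimenter controls the orders, however, and need not draw them independently. We ask whether the quadratic cost is necessary over a whole pass, and which part of the optimizer decides this.

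Order acts on the endpoint in two ways. The influence of a block depends on \emph{when} it is visited. For smooth losses this is a smooth function of time, so it can be integrated to high accuracy by making the block's visiting times, across runs, the nodes of a quadrature rule. For SGD and momentum this accounts for all of the leading noise.

Under AdamW the influence of a block also depends on \emph{which blocks are near it}, because they set its preconditioner. A run gives each block about $1/(1-\beta_2)$ effective neighbors, so $n$ runs sample only about $n/(1-\beta_2)$ of its possible neighbors. We show that the resulting sampling error is a barrier, up to a logarithm, for every method that sees only the slightly noisy outcomes of runs. Thus momentum, which shares AdamW's local order exponent, has the seed budget of SGD.

For an order $w$ of $N$ blocks and an evaluation function $\mathcal E$, the readout and the estimation target are
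\begin{equation}
Y(w)=\mathcal E(\theta_N(w)),\qquad \bar Y=\frac1{N!}\sum_wY(w).
\end{equation}
Over a pass with $\eta\asymp1/N$, the worst-case order noise has scale $N^{-1/2}$. We therefore write the target accuracy as $\delta/\sqrt N$. Table~\ref{tab:scope} lists the budgets.

\begin{table}[t]
\centering\small
\caption{Worst-case number of runs for accuracy $\delta/\sqrt N$, up to constants. All rows assume one pass and the parameter ranges of Theorem~\ref{thm:main}. The evaluation noise is $\tau/\sqrt N$, and $\gamma=1-\beta_2$. The AdamW upper bounds assume a smooth preconditioner.}
\label{tab:scope}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}Xlll}
\toprule
Optimizer and orders & Gradients & Sufficient & Necessary\\
\midrule
Any of the three, mean of independent seeds & $C^r$ & $\delta^{-2}$ & $\delta^{-2}$\\
SGD or momentum, chosen orders & $C^r$ & $\delta^{-2/(2r+1)}$ & $\delta^{-2/(2r+1)}$\\
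AdamW, chosen orders & $C^r$ & $\delta^{-2/(2r+1)}+\gamma\delta^{-2}$ & $\delta^{-2/(2r+1)}+\gamma\delta^{-2}/\log\frac1\tau$\\
SGD or momentum, chosen orders & analytic & $\log^2(2/\delta)$ & not determined\\
AdamW, chosen orders & analytic & $\log^2(2/\delta)+\gamma\delta^{-2}$ & $\gamma\delta^{-2}/\log\frac1\tau$\\
\bottomrule
\end{tabularx}
\end{table}

\section{The seed-budget theorem}
\label{sec:main}

Block $i\in[N]$ has loss $f_i:\R^d\to\R$ and gradient $g_i=\nabla f_i$. A run visits the blocks in the order $w=(w_1,\dots,w_N)$, a permutation of $[N]$, with learning rate $\eta=T/N$. Starting from $m_0=v_0=0$, AdamW \citep{kingma,loshchilov} performs
\begin{align}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_{w_t}(\theta_{t-1}),&
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_{w_t}(\theta_{t-1})^{\odot2},\\
\theta_t&=\theta_{t-1}-\eta\bigl(P(\hat v_t)\odot\hat m_t+\lambda\theta_{t-1}\bigr),&
P(v)&=(\sqrt{v+\epsilon_0}+\epsilon)^{-1}.
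\end{align}
Here $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$, with $\beta_1\in[0,1)$, $\beta_2\in[1/2,1)$ and $\lambda,\epsilon\ge0$. We take $\epsilon_0>0$, which makes $P$ smooth on $[0,\infty)$. Put $\gamma=1-\beta_2$. The value $\gamma=0$ denotes the same recursion with $P\equiv1$. This is fixed-$\beta$ momentum, or SGD when $\beta_1=0$.

\begin{definition}[Problem classes]
For an integer $r\ge2$, the class $\mathcal C_r$ consists of all problems, in all dimensions, with $g_i\in C^r$, $\mathcal E\in C^2$ and
\[
\norm{\theta_0}\le L,\qquad \norm{\D^kg_i}\le L\quad(0\le k\le r),\qquad \norm{\D\mathcal E},\ \norm{\D^2\mathcal E}\le L
\]
everywhere, in Euclidean operator norms. The class $\mathcal C_{\mathrm{an}}\subset\mathcal C_2$ also requires each $g_i$ to extend holomorphically to $\{\norm{\operatorname{Im}\theta}<1/L\}$ with $\norm{g_i}\le L$. We assume that $L$ exceeds a constant depending only on $r$.
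\end{definition}

\begin{definition}[Seed budget]
An $n$-run protocol chooses orders $w^1,\dots,w^n$, possibly at random and adaptively. After run $j$ it observes $Y(w^j)+\tau N^{-1/2}Z_j$, where the $Z_j$ are independent standard Gaussians. It outputs an arbitrary estimate $\widehat Y$. The budget $n^*(\mathcal C)$ is the least $n\ge1$ for which some protocol has $\E(\widehat Y-\bar Y)^2\le\delta^2/N$ on every problem in $\mathcal C$.
\end{definition}

Throughout, the positive constants $c,C,N_0$ depend only on $(r,L,T,\beta_1,\lambda,\epsilon_0,\epsilon)$. They do not depend on $N,d,\beta_2,\delta$ or $\tau$, and we always assume $N\ge N_0$.

\begin{theorem}[Seed-budget theorem]
\label{thm:main}
Suppose $N^{-1/20}\le\tau\le\delta/2\le1/2$, and either $\gamma=0$ or $N^{-1/20}\le\gamma\le1/2$. Then
\begin{align}
c\Bigl(\delta^{-2/(2r+1)}+\frac{\gamma}{\delta^2\log(1/\tau)}\Bigr)
&\le n^*(\mathcal C_r)\le C\Bigl(\delta^{-2/(2r+1)}+\frac\gamma{\delta^2}\Bigr),\\
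\frac{c\,\gamma}{\delta^2\log(1/\tau)}
&\le n^*(\mathcal C_{\mathrm{an}})\le C\Bigl(\log^2\frac2\delta+\frac\gamma{\delta^2}\Bigr).
\end{align}
The upper bounds are attained by the plain mean of nonadaptive runs, each with a uniform order. The lower bounds also hold when $\epsilon_0=0$.
\end{theorem}

Sections~\ref{sec:design} and~\ref{sec:barrier} give the two halves of the argument. Appendix~\ref{app:main} combines them.

\paragraph{Buffering versus adaptivity.}
Fix $\beta_2$ and let $\tau$ be a fixed power of $\delta$ within the stated range. On $\mathcal C_{\mathrm{an}}$, momentum needs $O(\log^2(1/\delta))$ runs and AdamW needs $\Omega(\delta^{-2}/\log(1/\delta))$. Choosing the orders still helps AdamW. Once $\delta$ is small, it saves a factor of order $1/(1-\beta_2)$ over independent seeds in the worst case.

\paragraph{Evaluation noise.}
The noise prevents a protocol from decoding the data from the digits of one real number. It is below the target accuracy in a single run, so it never needs to be averaged out. Its size enters the budget bounds only through $\log(1/\tau)$.

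\section{Whole-run kernel and coupled shuffles}
\label{sec:design}

The optimizer forgets gradients older than
\[
K=\Bigl\lceil\frac{\log N}{\min(1-\beta_1,\gamma)}\Bigr\rceil\quad(\gamma>0),\qquad
K=\Bigl\lceil\frac{\log N}{1-\beta_1}\Bigr\rceil\quad(\gamma=0)
\]
steps, up to an error $O(1/N)$. Write $I_t=(w_t,\dots,w_{t-K+1})$ for the current window. Let $\mathbf I=(\mathbf I_0,\dots,\mathbf I_{K-1})$ have independent uniform entries in $[N]$. We call $G:[N]^K\to\R$ an \emph{interaction} if $\E[G(\mathbf I)\mid\mathbf I_k]=0$ for every $k$.

\begin{proposition}[Position and memory terms]
\label{prop:expansion}
For every problem in $\mathcal C_r$ there are a number $Y_*$, functions $h_i$ on $[0,1]$ with $\sum_ih_i\equiv0$ and $\norm{h_i}_{C^r}\le C$, and interactions $G_t$ with $|G_t|\le C$, such that
\begin{equation}
\label{eq:expansion}
Y(w)=Y_*+\frac1N\sum_{t=1}^Nh_{w_t}(t/N)+\mathcal M(w)+\mathcal R(w),\qquad
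\mathcal M(w)=\frac1N\sum_{t=K}^NG_t(I_t).
\end{equation}
For a uniform order, $\E\mathcal R^2\le CK^4/N^2$ and $\E\mathcal M^2\le C\gamma/N+CK^4/N^2$. If $\gamma=0$, then $\mathcal M=0$. On $\mathcal C_{\mathrm{an}}$, the $h_i$ are holomorphic and bounded by $C$ within distance $c$ of $[0,1]$.
\end{proposition}

\begin{proof}[Proof sketch]
Linearize the run around its mean flow and transport each update to the readout. Then split the update into single-block terms and an interaction. The update is linear in $m$, so every mixed difference in two blocks passes through $v$ and carries a factor $\gamma$. The full proof is in Appendix~\ref{app:expansion}.
\end{proof}

We cancel the position term by quadrature. The rule must have uniform nodes, so that each run is an ordinary shuffle. Its weights must be the same for all blocks, since only whole runs can be reweighted.

\begin{lemma}[Equal-weight quadrature with uniform nodes]
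\label{lem:quadrature}
For every $p\ge1$ there are $q\asymp p^2$ random points $X_1,\dots,X_q$, each uniform on $[0,1]$, such that almost surely $q^{-1}\sum_kR(X_k)=\int_0^1R$ for all polynomials $R$ of degree at most $p$.
\end{lemma}

Appendix~\ref{app:quadrature} gives the construction. For $p=1$ one can simply use the pair $(X,1-X)$.

\begin{definition}[Coupled shuffles]
\label{def:design}
Fix a degree $p$ and an integer $J\ge1$, and let $n=Jq$. Set $B=\lceil N^{1/3}\rceil$ if $\gamma>0$ and $B=N$ if $\gamma=0$. Independently for each block $i$, do the following.
\begin{enumerate}
\item Place an independent rescaled copy of the rule of Lemma~\ref{lem:quadrature} in each of $J$ equal subintervals of $[0,1]$.
\item Assign the $n$ points to the $n$ runs by a uniform random bijection.
\item Divide $[0,1]$ into $B$ equal bins, and redraw each point independently and uniformly within its bin. Call the point assigned to run $j$ the time $U_i^j$.
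\end{enumerate}
Run $j$ visits the blocks in increasing order of $U_i^j$.
\end{definition}

\begin{theorem}[Variance of coupled shuffles]
\label{thm:design}
Let $0\le\gamma\le1/2$. Each order in Definition~\ref{def:design} is uniform, so $\widehat Y=n^{-1}\sum_jY(w^j)$ is unbiased. On $\mathcal C_r$, with $p=r-1$,
\begin{equation}
\label{eq:design}
\Var\widehat Y\le\frac CN\Bigl(n^{-(2r+1)}+\frac\gamma n+\varepsilon_N\Bigr),\qquad
\varepsilon_N=\begin{cases}K^4N^{-2/3},&\gamma>0,\\K^4N^{-1},&\gamma=0.\end{cases}
\end{equation}
On $\mathcal C_{\mathrm{an}}$, with $J=1$ and any $p$, the term $n^{-(2r+1)}$ is replaced by $e^{-c\sqrt n}$.
\end{theorem}

\begin{proof}[Proof sketch]
The averaged position term is a sum of $N$ independent quadrature errors. The redrawing step ensures that two runs share few pairs of neighbors, so their memory terms are nearly uncorrelated. See Appendix~\ref{app:design}.
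\end{proof}

For SGD or momentum on $\mathcal C_{\mathrm{an}}$, it follows that $O(\log^2N)$ runs give variance $O(N^{-2}\log^4N)$. Whenever $\Var Y\asymp1/N$, matching this takes at least order $N/\log^4N$ independent seeds.

\section{Adaptive protocols and the memory barrier}
\label{sec:barrier}

For the lower bounds we draw the problem at random. Block $i$ receives a fair sign $s_i$ and a further hidden parameter $\alpha_i$, all independent.

\begin{definition}[Sign prior]
\label{def:prior}
Such a distribution is a \emph{sign prior} if $|Y|\le C$ and there are vectors $A(w)\in\R^N$, depending on $\alpha$ but not on $s$, with two properties.
\begin{enumerate}
\item[(a)] $|A_i(w)|\le C$, and changing one $\alpha_l$ changes $A(w)$ by at most $C\log N$ in $\ell_1$.
\item[(b)] With $Y^\circ(w)=\inner s{A(w)}/N$, each fixed $w$ satisfies $\Pr(|Y(w)-Y^\circ(w)|>CN^{-4/5})\le e^{-N^{1/8}}$.
\end{enumerate}
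\end{definition}

Let $\bar A$ be the mean of $A(w)$ over all orders. For fixed orders $w^1,\dots,w^n$ and weights $\omega\in\R^n$, define
\begin{equation}
Q=\frac1N\,\E_\alpha\Bigl\lVert\bar A-\sum_j\omega_jA(w^j)\Bigr\rVert^2.
\end{equation}
This is $N$ times the average squared error of $\sum_j\omega_jY^\circ(w^j)$ as an estimate of the order mean $\bar Y^\circ$.

\begin{proposition}[Reduction to fixed linear estimates]
\label{prop:reduction}
Let $n\le N^{1/10}$ and $N^{-1/20}\le\tau\le\delta\le1$. Suppose an adaptive $n$-run protocol has mean squared error at most $\delta^2/N$ under a sign prior. Then some fixed orders and weights satisfy $Q+\frac12\tau^2\norm\omega^2\le41\delta^2$.
\end{proposition}

\begin{proof}[Proof sketch]
No single sign has much effect on the observations, so the signs can be replaced by Gaussians. The posterior variance then solves a ridge regression. The observations carry too little information about $\alpha$ to select orders with an atypical Gram matrix. See Appendix~\ref{app:reduction}.
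\end{proof}

\begin{proposition}[Two hard families]
\label{prop:hard}
The following hold for every $\epsilon_0\ge0$.
\begin{enumerate}
\item[(i)] Let $0<\gamma\le1/2$. There is a sign prior on one-dimensional linear losses, with $Y=Y^\circ=\theta_N$, such that
\[
Q\ge\frac{c\,\gamma}{n\log(2+\norm\omega_1)}
\]
for all orders and weights with $n\log(2+\norm\omega_1)\le c\gamma N$.
\item[(ii)] Let $n\le N^{1/10}$ and let $\gamma$ be as in Theorem~\ref{thm:main}. There is a sign prior on two-dimensional problems in $\mathcal C_r$ such that $Q\ge cn^{-(2r+1)}$ for all orders and weights.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
In (i), $\alpha_l$ sets the gradient magnitude of block $l$. The total damping of blocks by their neighbors is the same for every order, but $n$ runs concentrate it on few pairs. In (ii), each block has hidden bumps at $2n$ training times, and $n$ runs miss at least half of them. See Appendix~\ref{app:hard}.
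\end{proof}

\paragraph{Nonadaptive averages.}
Suppose the orders and convex weights are chosen without seeing the problem. Then $\norm\omega_1=1$, and part (i) gives worst-case squared error at least $c\gamma/(Nn)$ for all $n\le c\gamma N$. This needs no evaluation noise and loses no logarithm. The middle term of Eq.~\eqref{eq:design} is therefore sharp for such designs.

\section{Related work}
\label{sec:related}

\paragraph{Seed variance and run counts.}
\citet{dodge} and \citet{bouthillier} measure the effect of data order and other seeds on comparisons. \citet{sweeney} identifies the role of optimizer clocks and gives the independent-seed budget that prompted our question. Recent work studies run counts for statistical tests \citep{knopov} and variance reduction from training logs \citep{huang}. We are not aware of an earlier minimax bound on the number of runs when their orders can be chosen.

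\paragraph{Coupled permutations.}
Reversal cancels leading order effects within a run \citep{rajput,shaw} and between paired epoch maps \citep{nguyen}. Gradient balancing chooses orders from the data \citep{lu}. Antithetic and quasi-random permutations are used for ranking kernels \citep{lomeli} and Shapley values \citep{mitchell}. Our design cancels position effects to any polynomial degree, and our lower bound identifies the noise that survives every choice of orders.

\paragraph{Randomized quadrature.}
The error rate $n^{-r-1/2}$ for a single integral, and the hidden-bump argument, are due to \citet{bakhvalov}. Stratifying an unbiased rule that is exact on polynomials follows \citet{haber}. Assigning nodes to runs independently for each block is the Latin hypercube idea \citep{mckay}, which removes additive effects \citep{stein}. Equal-weight rules of degree $p$ need order $p^2$ nodes even without uniform marginals \citep{bernstein}, so Lemma~\ref{lem:quadrature} has the optimal order.

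\paragraph{Optimizer limits and adaptive queries.}
Our mean flow is a finite-window version of the Adam vector field of \citet{dereich}. Freezing the parameters across the memory is used by \citet{cattaneo} and \citet{sweeney}. The split into single-block terms and interactions is that of \citet{hoeffding}. Proposition~\ref{prop:reduction} combines Lindeberg replacement, the classical analysis of adaptive linear information under Gaussian priors \citep{traub}, and a max-information bound in the style of \citet{dwork}.

\section{Discussion}
\label{sec:discussion}

The size of order noise does not determine the cost of removing it. SGD, momentum and AdamW all have worst-case variance of order $1/N$ on $\mathcal C_r$. They differ in the part carried by interactions between nearby blocks, which is controlled by $1-\beta_2$.

\paragraph{Scope.}
The results concern one pass over fixed blocks, a constant learning rate, and bounded total training time $T$. The constants may grow rapidly with $T$ and $1/\epsilon_0$, and the exponent $1/20$ is not optimized. The lower bounds are worst-case statements and do not apply to estimators that read gradients. The $\mathcal C_r$ upper bound uses only the smoothness of $P$. It therefore also covers $\epsilon_0=0$ on problems whose second moments stay above a fixed floor for all orders, by modifying $P$ below that floor. We do not know whether the factor $\log(1/\tau)$ can be removed, or whether $\log^2(1/\delta)$ is optimal on analytic problems.

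\paragraph{Practical use.}
For $r=2$ the design needs only reflected pairs of random times and one sort per run. Applying it independently to two configurations at accuracy $\delta/\sqrt N$ gets the sign of a gap $\Delta$ wrong with probability at most $2\delta^2/(N\Delta^2)$, by Chebyshev's inequality. Runs within a design are dependent, so empirical error bars should come from independent repetitions of the whole design. We report no experiments.

\appendix
\section{Proofs and Derivations}

\subsection{Frozen windows}

Absorb $T$ into $P$ and $\lambda$, so that $\eta=1/N$. Since $P$ is bounded and $\norm{\hat m_t}\le L$, the iterates stay in a ball of radius $C$ and move by at most $C/N$ per step. Put $\mu_k=(1-\beta_1)\beta_1^k$ and $\nu_k=\gamma(1-\gamma)^k$. For $I\in[N]^K$ define
\[
\mathcal V(\theta;I)=-P\Bigl(\sum_{k<K}\nu_k\,g_{I_k}(\theta)^{\odot2}\Bigr)\odot\sum_{k<K}\mu_k\,g_{I_k}(\theta),
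\qquad \mathcal U(\theta;I)=\mathcal V(\theta;I)-\lambda\theta,
\]
where in this display $I_k$ is the entry of $I$ at lag $k\ge0$. The gradients in the window at time $t$ are evaluated within $CK/N$ of $\theta_{t-K}$. Older gradients and the de-biasing factors contribute $O(1/N)$. Hence
\begin{equation}
\label{eq:frozen}
-P(\hat v_t)\odot\hat m_t=\mathcal V(\theta_{t-K};I_t)+O(K/N)\qquad(t\ge K).
\end{equation}
The same estimate holds for moments accumulated along any path with steps $O(1/N)$.

Because $\norm{a\odot b}\le\norm a\norm b$, the map $(m,v)\mapsto P(v)\odot m$ has derivatives of each fixed order bounded on $\{\norm m\le L,\ v\ge0\}$, independently of $d$. By the chain rule, if $I$ and $I'$ differ only at lag $k$, then
\begin{equation}
\label{eq:sensitivity}
\norm{\mathcal V(\cdot;I)}_{C^r}\le C,\qquad
\norm{\mathcal V(\cdot;I)-\mathcal V(\cdot;I')}_{C^r}\le C(\mu_k+\nu_k).
\end{equation}

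If $4K^2>N$, Proposition~\ref{prop:expansion} and Theorem~\ref{thm:design} are trivial because $Y$ has bounded range. In their proofs we assume $4K^2\le N$. We use repeatedly that at most $2K$ draws without replacement are within $2K^2/N$ of independent draws in total variation. We also use Burkholder's inequality: a martingale in Euclidean space with $j$ increments of norm at most $a$ has $L^4$ norm at most $Ca\sqrt j$, in every dimension.

\begin{lemma}[Window sums]
\label{lem:window}
Let $w$ be uniform and $\mathcal F_t=\sigma(w_1,\dots,w_t)$. Suppose $\Psi_t:[N]^K\to\R^d$ satisfy $\norm{\Psi_t}\le1$ and $\E\Psi_t(\mathbf I)=0$. Then, for $K\le t\le N$,
\[
\bigl\lVert\E[\Psi_t(I_t)\mid\mathcal F_{t-K}]\bigr\rVert_{L^4}\le\frac{CK}{\sqrt{N-t+K}},\qquad
\Bigl\lVert\sum_{u=K}^t\Psi_u(I_u)\Bigr\rVert_{L^4}\le CK\sqrt N.
\]
\end{lemma}

\begin{proof}
The conditional mean is the average of $\Psi_t$ over tuples of distinct unused blocks. The unused blocks form a uniform subset of size $j=N-t+K$, and replacing one element changes the average by at most $2K/j$. Reveal the subset one element at a time. Two possible values of the next element can be coupled so that the final subsets differ in at most one element. The Doob martingale therefore has $j$ increments of norm at most $2K/j$. Its initial value has norm at most $CK^2/N\le CK/\sqrt N$. This proves the first bound.

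For the second, the conditional means sum to $O(K\sqrt N)$ in $L^4$. After they are subtracted, the terms in each residue class of $u$ modulo $K$ are bounded martingale differences. The $K$ classes contribute $O(\sqrt{NK})$ in total.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expansion}}
\label{app:expansion}

\paragraph{Mean flow.}
Let $b(\theta)=\E\,\mathcal U(\theta;\mathbf I)$. Define the flow and its costate on $[0,1]$ by
\[
\dot\vartheta=b(\vartheta),\quad\vartheta(0)=\theta_0,\qquad
\dot\xi=-\D b(\vartheta)^\top\xi,\quad\xi(1)=\nabla\mathcal E(\vartheta(1)).
\]
Both have $C^r$ norm at most $C$. Put $x_t=t/N$, $e_t=\theta_t-\vartheta(x_t)$ and
\[
\Psi(x;I)=\mathcal U(\vartheta(x);I)-b(\vartheta(x)),\qquad F(x;I)=\inner{\xi(x)}{\Psi(x;I)}.
\]
For $t<K$ we have $\norm{e_t}\le CK/N$. For $t\ge K$, Eq.~\eqref{eq:frozen} gives
\begin{equation}
\label{eq:error}
e_t-e_{t-1}=\frac1N\bigl[\mathcal U(\vartheta(x_t)+e_{t-K};I_t)-b(\vartheta(x_t))\bigr]+O(K/N^2).
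\end{equation}
The bracket is $\Psi(x_t;I_t)+O(\norm{e_{t-K}})$. Lemma~\ref{lem:window} and the discrete Gr\"onwall inequality yield
\begin{equation}
\label{eq:L4}
\max_t\norm{e_t}_{L^4}\le CK/\sqrt N.
\end{equation}

\paragraph{Linearization.}
Let $\chi_t(I)=[\D\mathcal U(\vartheta(x_t);I)-\D b(\vartheta(x_t))]^\top\xi(x_t)$. This vector is bounded and $\E\chi_t(\mathbf I)=0$. Expanding Eq.~\eqref{eq:error} and using the costate equation,
\[
\inner{\xi(x_t)}{e_t}-\inner{\xi(x_{t-1})}{e_{t-1}}
=\frac1N\Bigl[F(x_t;I_t)+\inner{\chi_t(I_t)}{e_{t-K}}+O\bigl(\norm{e_{t-K}}^2+K/N\bigr)\Bigr].
\]
Sum over $t$. By Eq.~\eqref{eq:L4}, the last term contributes $O(K^2/N)$ in $L^2$. Split $\chi_t(I_t)$ into its conditional mean given $\mathcal F_{t-K}$ and a centered part. By Lemma~\ref{lem:window} and H\"older's inequality, the conditional means contribute at most
\[
\frac CN\sum_t\frac K{\sqrt{N-t+K}}\cdot\frac K{\sqrt N}\le\frac{CK^2}N
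\]
in $L^2$. Since $e_{t-K}$ is $\mathcal F_{t-K}$-measurable, centered terms at least $K$ steps apart are orthogonal. They contribute $O(N^{-1}\sqrt{NK}\cdot K/\sqrt N)$. Finally, $Y=\mathcal E(\vartheta(1))+\inner{\xi(1)}{e_N}+O(\norm{e_N}^2)$. With $Y_*=\mathcal E(\vartheta(1))$ we obtain
\[
\Bigl\lVert Y-Y_*-\frac1N\sum_{t=K}^NF(x_t;I_t)\Bigr\rVert_{L^2}\le CK^2/N.
\]

\paragraph{Single-block terms.}
Define
\[
F_k(x;i)=\E[F(x;\mathbf I)\mid\mathbf I_k=i],\qquad h_i=\sum_{k<K}F_k(\cdot;i),\qquad
G_t(\mathbf I)=F(x_t;\mathbf I)-\sum_{k<K}F_k(x_t;\mathbf I_k).
\]
Since $\E F(x;\mathbf I)=0$, we have $\sum_ih_i\equiv0$, and each $G_t$ is an interaction. Equation~\eqref{eq:sensitivity} gives $\norm{F_k(\cdot;i)}_{C^r}\le C(\mu_k+\nu_k)$, which bounds $h_i$ and $G_t$. It also shows that shifting $x_t$ to $x_{t-k}$ and completing the boundary terms costs $O(K/N)$:
\[
\frac1N\sum_{t=K}^N\sum_{k<K}F_k(x_t;w_{t-k})=\frac1N\sum_{t=1}^Nh_{w_t}(x_t)+O(K/N).
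\]
This proves Eq.~\eqref{eq:expansion} and the bound on $\mathcal R$. If $\gamma=0$, then $F$ is additive in the entries of the window, so $G_t=0$.

\paragraph{Interactions under independent sampling.}
Suppose for this paragraph that $w_1,\dots,w_N$ are independent and uniform. The Hoeffding decomposition of $S=\sum_tG_t(I_t)$ then has no terms of order zero or one. Writing $\E_u$ for integration over $w_u$, orthogonality gives
\[
\E S^2\le\sum_{u<u'}\E\bigl[(1-\E_u)(1-\E_{u'})S\bigr]^2.
\]
Mixed differences of $G_t$ in two entries equal those of $F$. Since $P(v)\odot m$ is linear in $m$, a mixed difference at lags $k\ne l$ is at most $C(\mu_k\nu_l+\nu_k\mu_l+\nu_k\nu_l)$. The bracket above is thus bounded by $C\Gamma(u'-u)$, where
\[
\Gamma(j)=\sum_{k\ge0}(\mu_k\nu_{k+j}+\nu_k\mu_{k+j}+\nu_k\nu_{k+j}).
\]
We have $\max_j\Gamma(j)\le3\gamma$ and $\sum_j\Gamma(j)\le3$. Hence $\E S^2\le CN\gamma$.

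\paragraph{Interactions under a permutation.}
Let $G,G'$ be interactions bounded by $C$, and let $(I,I')$ be uniform among pairs of windows with $2K$ distinct entries. We claim that
\begin{equation}
\label{eq:disjoint}
|\E\,G(I)G'(I')|\le CK^4/N^2.
\end{equation}
Draw the $2K$ entries independently, and let $Z$ count the pairs of equal entries. Then $\E[GG']=0$ and $\E[GG'Z]=0$. Indeed, a collision within one window leaves the other factor centered, and a collision across the windows conditions each factor on a single entry. Moreover $0\le\mathbf 1_{Z=0}-(1-Z)\le\binom Z2$. Collision events are pairwise independent, so $\E\binom Z2\le2K^4/N^2$. Since $\Pr(Z=0)\ge1/2$, the claim follows.

Now expand $\E S^2$ for a uniform permutation. There are at most $2NK$ pairs of overlapping windows, and each term differs from its value under independent sampling by $O(K^2/N)$. Disjoint pairs have value zero under independent sampling and obey Eq.~\eqref{eq:disjoint}. Thus $\E S^2\le CN\gamma+CK^4$, which is the bound on $\mathcal M$.

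\paragraph{Analytic problems.}
By Cauchy's estimates, on a tube $\norm{\operatorname{Im}\theta}<c$ every coordinate of $g_i^{\odot2}$ has real part at least $-\epsilon_0/2$. On that half-plane $P$ is holomorphic, with $P$ and $P'$ bounded. So $\mathcal V$ is holomorphic on the tube, and Eq.~\eqref{eq:sensitivity} holds there in the supremum norm. Picard iteration extends $\vartheta$ and $\xi$ boundedly to complex discs of a fixed radius around each $x\in[0,1]$. On these discs $|F_k|\le C(\mu_k+\nu_k)$, and hence $|h_i|\le C$.\qed

\subsection{Proof of Lemma~\ref{lem:quadrature}}
\label{app:quadrature}

We choose the points one binary digit at a time in two teams. Each team corrects the previous error of the other.

For polynomials $S$ of degree below $p$, the $L^1$ Markov inequality \citep{hille} gives $\norm{S'}_1\le Cp^2\norm S_1$ on $[0,1]$. Hence
\[
\norm S_*:=\norm S_\infty+\norm{S'}_1\le C_0p^2\norm S_1
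\]
for an absolute constant $C_0$. Let $M=\lceil9C_0p^2\rceil$. Each team has $M$ points, and point $k$ starts with the interval $[(k-1)/M,k/M]$. At level $j\ge1$ it keeps the left or right half of its interval according to a sign $\sigma_k$. This changes the mean of a polynomial $R$ over the interval by $\sigma_k\rho_ja_k(R')$. Here $\rho_j=2^{-j-1}/M$, and $a_k$ averages against the triangular density on the interval before halving. Each $a_k(S)$ is a value of $S$ in the $k$th starting interval, so
\begin{equation}
\label{eq:norming}
\sum_k|a_k(S)|\ge M\norm S_1-\norm{S'}_1\ge8\norm S_*.
\end{equation}

\paragraph{Rounding.}
Given $z\in[-1,1]^M$, a team draws its signs by systematic sampling \citep{madow}. With $V$ uniform on $[0,1)$ and $\Sigma_k=\sum_{l\le k}(1+z_l)/2$, set
\[
\sigma_k=2\bigl(\lfloor V+\Sigma_k\rfloor-\lfloor V+\Sigma_{k-1}\rfloor\bigr)-1.
\]
Then $\E\sigma=z$, and all partial sums of $\sigma-z$ lie in $[-2,2]$. The error functional $e(S)=\sum_k(\sigma_k-z_k)a_k(S)$ has mean zero. Summation by parts gives $|e(S)|\le2\norm S_*$. Each team uses a fresh independent $V$ at each level.

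\paragraph{Correction.}
At level one take $z=0$. At level $j\ge2$, fix a team and let $e'$ be the other team's error at level $j-1$. By Eq.~\eqref{eq:norming}, $|2e'(S)|\le\frac12\sum_k|a_k(S)|$. The Hahn--Banach theorem gives $\tilde z\in[-\frac12,\frac12]^M$ with $\sum_k\tilde z_ka_k=-2e'$ on polynomials of degree below $p$. Fix one such $\tilde z$ for each of the finitely many sign histories.

Let $\mathcal G$ be generated by all signs through level $j-2$ and by this team's signs at level $j-1$. The functionals $a_k$ are $\mathcal G$-measurable. Also $\E[e'\mid\mathcal G]=0$, because the teams round independently given the earlier levels. Therefore $z=\tilde z-\E[\tilde z\mid\mathcal G]$ lies in $[-1,1]^M$ and still satisfies $\sum_kz_ka_k=-2e'$. The team rounds this $z$.

\paragraph{Conclusion.}
We have $\E[\sigma_k\mid\mathcal G]=0$, and $\mathcal G$ contains all earlier signs of point $k$. The signs of each point are therefore independent and fair, so its limit is uniform on its starting interval. Let $e_j^{(1)},e_j^{(2)}$ be the two errors at level $j$. Since $\rho_{j-1}=2\rho_j$, the corrections telescope. After level $j$, the $2M$ interval means of $R$ sum to
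\[
2M\int_0^1R+\rho_j\bigl(e_j^{(1)}(R')+e_j^{(2)}(R')\bigr)
\]
whenever $\deg R\le p$. The last term tends to zero. Relabel the $q=2M$ limit points uniformly at random.\qed

\subsection{Proof of Theorem~\ref{thm:design}}
\label{app:design}

For fixed $j$ the times $U_i^j$ are independent and uniform, so $w^j$ is uniform. Since $\Var\widehat Y\le\E(\widehat Y-Y_*)^2$, it suffices to bound the run average of each of the last three terms in Eq.~\eqref{eq:expansion}. The remainder contributes $O(K^4/N^2)$.

\paragraph{Position term.}
In one run, the order statistics $U_{(t)}$ are independent of $w$. Condition on them and put $X_t(i)=h_i(t/N)-h_i(U_{(t)})$. Then $\sum_iX_t(i)=0$ and $|X_t(i)|\le C|U_{(t)}-t/N|$. For $t\ne u$,
\[
\E\,X_t(w_t)X_u(w_u)=-\frac1{N(N-1)}\sum_iX_t(i)X_u(i).
\]
So $\sum_tX_t(w_t)$ has conditional second moment at most $C\sum_t(U_{(t)}-t/N)^2$, whose mean is $O(1)$. Up to $O(1/N)$ in $L^2$, the averaged position term is therefore
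\[
\frac1N\sum_i\Bigl(\frac1n\sum_jh_i(U_i^j)-\int_0^1h_i\Bigr),
\]
where we used $\sum_ih_i\equiv0$. The $N$ summands are independent and centered.

Before the redrawing step, each summand is a mean of $J$ independent centered errors, one per subinterval. Taylor's theorem and exactness in degree $r-1$ bound each error by $CJ^{-r}$. The second moment is thus at most $CJ^{-2r-1}\le Cn^{-(2r+1)}$. In the analytic case, Bernstein's approximation theorem gives a polynomial of degree $p$ within $Ce^{-cp}$ of $h_i$ on $[0,1]$. With $J=1$ the second moment is then at most $Ce^{-c\sqrt n}$. Redrawing changes each summand by $O(1/B)$. The position term contributes at most $CN^{-1}(n^{-(2r+1)}+B^{-2}+N^{-1})$, with the stated replacement in the analytic case.

\paragraph{Memory term.}
Let $\gamma>0$ and fix two different runs $w,w'$. Their joint law is invariant under relabeling the blocks. Hence $w$ remains uniform after conditioning on which positions of $w$ and $w'$ hold the same block. Under this conditioning, consider $\E\,G_t(I_t)G_u(I'_u)$.
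\begin{itemize}
\item If the windows are disjoint, it is $O(K^4/N^2)$ by Eq.~\eqref{eq:disjoint}.
\item If they share one block, it would vanish if the $2K-1$ distinct entries were independent, so it is $O(K^2/N)$. There are at most $NK^2$ such pairs $(t,u)$.
\item Otherwise it is $O(1)$. There are at most $K^2Z$ such pairs, where $Z$ counts pairs of blocks at distance less than $K$ in both runs.
\end{itemize}
To bound $\E Z$, condition instead on all bins and on $w$. Let $b_i$ be the number of blocks in the bin of $i$ in run $w'$. Given the relative order of the other blocks in $w'$, block $i$ is uniform among $b_i$ slots. It lands within distance $K$ of a specified block with probability at most $2K/b_i$. It has at most $2K$ neighbors in $w$, and $\sum_i1/b_i\le B$. Thus $\E Z\le4K^2B$.

It follows that $|\E\,\mathcal M(w)\mathcal M(w')|\le CK^4B/N^2$. With Proposition~\ref{prop:expansion}, the averaged memory term has second moment at most $C\gamma/(Nn)+CK^4B/N^2$. Substituting the value of $B$ proves the theorem.\qed

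\subsection{Proof of Proposition~\ref{prop:reduction}}
\label{app:reduction}

By fixing its random bits, we may take the protocol to be deterministic. Rescale its observations to $O_j=\sqrt N\,Y(w^j)+\tau Z_j$. Add a final observation $O_0=\sqrt N\,\bar Y+\tau Z_0$, which the protocol does not see. Then $\E(\sqrt N\,\widehat Y-O_0)^2\le2\delta^2$, so
\begin{equation}
\label{eq:success}
\Pr\bigl(|\sqrt N\,\widehat Y-O_0|\le2\delta\bigr)\ge\tfrac12.
\end{equation}
Below, $o(1)$ is uniform over protocols and the allowed parameters as $N\to\infty$.

\paragraph{Step 1: rare events stay rare.}
Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density and put $\bar\varphi(o)=\sup_{|y|\le C\sqrt N}\varphi_\tau(o-y)$. Its integral is at most $C'\sqrt N/\tau$. For a problem whose rescaled readouts are bounded by $C\sqrt N$, the density of $(O_1,\dots,O_n)$ is at most $\prod_j\bar\varphi(o_j)$. The orders are functions of the observations. Let $\mathcal B(w^1,\dots,w^n)$ be sets of such problems, each of prior probability at most $ne^{-N^{1/8}}$. Integrating the density bound shows that the problem lies in the set selected by the protocol's orders with probability at most
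\begin{equation}
\label{eq:rare}
(C'\sqrt N/\tau)^n\,ne^{-N^{1/8}}=o(1),
\end{equation}
since $n\le N^{1/10}$.

\paragraph{Step 2: linear readouts.}
Couple the experiment with the one that uses $Y^\circ$ and $\bar Y^\circ$, on the same $(s,\alpha)$, one observation at a time. Two Gaussians of variance $\tau^2$ whose means differ by $a$ are within $|a|/\tau$ in total variation. By property (b) and Eq.~\eqref{eq:rare}, with probability $1-o(1)$ all orders queried in the original experiment satisfy $|Y-Y^\circ|\le CN^{-4/5}$. Property (b) and boundedness also give $\E|\bar Y-\bar Y^\circ|\le CN^{-4/5}$. The coupling fails with probability at most $o(1)+C(n+1)N^{-3/10}/\tau=o(1)$.

\paragraph{Step 3: Gaussian signs.}
Fix $\alpha$, and write $A^0=\bar A$ and $A^j=A(w^j)$. For any $s\in\R^N$, the linear experiment has density
\[
p_s(o)=\prod_{j=0}^n\varphi_\tau\bigl(o_j-\langle s,A^j\rangle/\sqrt N\bigr).
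\]
Adding $z$ to $s_i$ multiplies it by $\exp(zM-z^2V/2)$, where
\[
M=\sum_{j=0}^n\frac{A_i^jZ_j}{\tau\sqrt N},\qquad V=\sum_{j=0}^n\frac{(A_i^j)^2}{\tau^2N}\le\bar V:=\frac{Cn}{\tau^2N},
\]
and the $Z_j$ are the standardized residuals at $s$. Under $p_s$, the sum $M$ has predictable coefficients and Gaussian increments, so $\E e^{zM}\le e^{z^2\bar V/2}$. Consequently, for every real $s$,
\[
\norm{\partial_{s_i}^3p_s}_{L^1}=\E|M^3-3MV|\le C\bar V^{3/2}.
\]
Replace the signs by standard Gaussians one at a time, expanding in $s_i$ around zero. The first two moments agree, so the total change in the law of the observations is at most $CN\bar V^{3/2}\le CN^{-1/5}$. Thus Eq.~\eqref{eq:success} holds in the Gaussian experiment with $\frac12-o(1)$ on the right.

\paragraph{Step 4: posterior variance.}
Condition on $\alpha$ and $O_1,\dots,O_n$. The likelihood of $s$ is the same as if the realized orders had been fixed in advance. So $O_0$ is conditionally Gaussian with variance
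\begin{equation}
\label{eq:posterior}
\tau^2+\min_\omega\Bigl\{\frac1N\Bigl\lVert\bar A-\sum_{j=1}^n\omega_jA^j\Bigr\rVert^2+\tau^2\norm\omega^2\Bigr\}.
\end{equation}
For fixed orders, property (a) shows that one $\alpha_l$ changes a Gram entry $\langle A^j,A^{j'}\rangle/N$ by at most $C\log N/N$. By McDiarmid's inequality, all $(n+1)^2$ entries lie within $N^{-1/4}$ of their means, except with probability $2(n+1)^2\exp(-c\sqrt N/\log^2N)$. The event $\norm s\le2\sqrt N$ has probability $1-o(1)$ and bounds all rescaled readouts by $C\sqrt N$. By Eq.~\eqref{eq:rare}, the Gram estimate therefore holds for the realized orders with probability $1-o(1)$.

On that event, for every $\omega$, the first term in braces differs from $Q$ by at most
\[
(n+1)N^{-1/4}(1+\norm\omega^2)\le\tfrac12\tau^2(1+\norm\omega^2).
\]
So Eq.~\eqref{eq:posterior} is at least $Q_*$, the minimum of $Q+\frac12\tau^2\norm\omega^2$ over all fixed orders and weights. A Gaussian of variance at least $Q_*$ gives mass at most $4\delta/\sqrt{2\pi Q_*}$ to an interval of length $4\delta$. For large $N$ this quantity must be at least $1/4$. Hence $Q_*\le41\delta^2$.\qed

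\subsection{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}

\paragraph{A common formula.}
Suppose a coordinate starts at zero and receives the gradient $-s_{w_u}a_u$ at step $u$, where the magnitudes $a_u\in[1/2,2]$ do not depend on $s$. Its endpoint is exactly $\inner s{A(w)}/N$, with
\begin{equation}
\label{eq:A}
A_{w_u}(w)=a_u\sum_{t\ge u}\kappa_{tu}P(\hat v_t),\qquad \hat v_t=\sum_{u\le t}\nu_{tu}a_u^2,
\end{equation}
\[
\kappa_{tu}=\Bigl(1-\frac\lambda N\Bigr)^{N-t}\frac{\mu_{t-u}}{1-\beta_1^t},\qquad \nu_{tu}=\frac{\nu_{t-u}}{1-\beta_2^t}.
\]
When $\gamma=0$, $P$ is constant and the terms involving $\nu_{tu}$ are omitted. Directly from the definitions,
\[
\kappa_{uu}\ge c,\quad\kappa_{tu}\le\beta_1^{t-u},\quad\nu_{tu}\le\frac1{t-u+1},\quad
\sum_{u\le t-\ell}\kappa_{tu}\le\beta_1^\ell,\quad\sum_{u\le t-\ell}\nu_{tu}\le\beta_2^\ell\quad(\ell\ge0).
\]
Also $\sum_u\nu_{tu}=1$, and $\nu_{tt}\le2/3$ for $t\ge2$ because $\beta_2\ge1/2$. On $[1/4,4]$ we have $P\asymp1$, and $-P'\asymp1$ if $\gamma>0$. This remains true when $\epsilon_0=0$.

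It follows that $c\le A_i\le C$. Changing one magnitude $a_u$ changes $A(w)$ in $\ell_1$ by at most $C+C\sum_t\nu_{tu}\le C\log N$. In both families below, $\alpha_l$ affects one magnitude per run. So property (a) of Definition~\ref{def:prior} holds.

\paragraph{Family (i): hidden magnitudes.}
Take $d=1$, $\theta_0=0$, $\mathcal E(\theta)=\theta$, fair signs $\alpha_i$, and
\[
f_i(\theta)=-s_i\sqrt{2+\alpha_i}\;\theta.
\]
These problems lie in $\mathcal C_r$ and in $\mathcal C_{\mathrm{an}}$, and $Y=Y^\circ$.

By symmetry, $a_*=N^{-1}\sum_i\E_\alpha A_i(w)\ge c$ does not depend on $w$. Jensen's inequality gives $Q\ge a_*^2(1-\sum_j\omega_j)^2$. This proves the claim if $\sum_j\omega_j<1/2$, so assume $\sum_j\omega_j\ge1/2$.

For $i\ne l$ put $H_{il}(w)=-\E_\alpha[\alpha_lA_i(w)]$. Let $i=w_u$ and $l=w_{u'}$. Flipping $\alpha_l$ from $-1$ to $1$ raises $\hat v_t$ by $2\nu_{tu'}$ for $t\ge u'$. Hence
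\[
H_{il}(w)\asymp\sum_{t\ge\max(u,u')}\kappa_{tu}\nu_{tu'}.
\]
The total $\sum_{i\ne l}H_{il}(w)=Nh_*$ does not depend on $w$. Keeping only the terms with $t=u\ge2$ shows that $h_*\ge c$. The mean of $H_{il}(w)$ over orders is $h_*/(N-1)$. If $|u-u'|\ge\ell$, then $t-u\ge\ell$ or $t-u'\ge\ell$ in every term. Such pairs therefore have total mass at most $CN(\beta_1^\ell+\beta_2^\ell)$.

Choose $\ell=\lceil C_1\gamma^{-1}\log(2+\norm\omega_1)\rceil$, with $C_1$ large enough that $\norm\omega_1$ times this mass is at most $Nh_*/8$. The hypothesis on $n$ ensures $n\ell\le N/32$. Let $\mathcal S$ be the set of ordered pairs of distinct blocks at distance less than $\ell$ in at least one run. Then $|\mathcal S|\le2Nn\ell$, and
\[
\sum_{(i,l)\in\mathcal S}\Bigl(\sum_j\omega_jH_{il}(w^j)-\frac{h_*}{N-1}\Bigr)
\ge\frac{Nh_*}2-\frac{Nh_*}8-\frac{Nh_*}8=\frac{Nh_*}4.
\]
The summand is the coefficient of $\alpha_l$ in $\bar A_i-\sum_j\omega_jA_i(w^j)$. The $\alpha_l$ are orthonormal, so Bessel's inequality and Cauchy--Schwarz give
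\[
NQ\ge\frac{(Nh_*/4)^2}{|\mathcal S|}\ge\frac{Nh_*^2}{32\,n\ell}.
\]
This proves (i).

\paragraph{Family (ii): hidden bumps.}
Write $\theta=(z,y)$, and take $\theta_0=0$ and $\mathcal E=y$. The first coordinate serves as a clock. Define $\bar z_0=0$ and $\bar z_t=(1-\lambda/N)\bar z_{t-1}+P(1)/N$. Its increments have order $1/N$. Fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1/2$ and $\psi=1/2$ on $[1/3,2/3]$. Let $J=\lceil C_2n\rceil$, with $C_2$ large enough that $J\ge2\norm{\psi'}_\infty$ and the cells $[k/J,(k+1)/J)$, $0\le k<2n$, lie in $[0,\bar z_{N-1}]$. With independent fair signs $\alpha_i=(\alpha_{ik})_k$, set
\[
\phi_i(z)=J^{-r}\sum_{k=0}^{2n-1}\alpha_{ik}\psi(Jz-k),\qquad
f_i(z,y)=-z-s_i\Bigl(y+\phi_i(z)\frac{\sin Jy}J\Bigr).
\]
All derivatives of $f_i$ of orders $1$ through $r+1$ are bounded in terms of $r$ alone, so the problem lies in $\mathcal C_r$. Its gradient is
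\[
\partial_zf_i=-1-s_i\phi_i'(z)\frac{\sin Jy}J,\qquad\partial_yf_i=-s_i\bigl(1+\phi_i(z)\cos Jy\bigr).
\]
Both coordinates have magnitude in $[1/2,3/2]$, so Eqs.~\eqref{eq:frozen} and~\eqref{eq:sensitivity} apply even when $\epsilon_0=0$. Define $A(w)$ by Eq.~\eqref{eq:A} with $a_u=1+\phi_{w_u}(\bar z_{u-1})$.

\emph{Property (b).} Fix $w$ and $\alpha$. The second coordinate $\mathcal V^y(\theta;I)$ is linear in the signs of the window, because the squared gradients in that coordinate do not involve them. By Eq.~\eqref{eq:frozen},
\begin{equation}
\label{eq:y}
y_t=\frac1N\sum_{u=K}^t\Bigl(1-\frac\lambda N\Bigr)^{t-u}\mathcal V^y(\theta_{u-K};I_u)+O(K/N).
\end{equation}
The point $\theta_{u-K}$ depends only on signs that precede the window. So each residue class of $u$ modulo $K$ gives bounded martingale differences. Apply Azuma's inequality to each class at threshold $N^{3/5}/K$, and take a union bound over classes and $t$. This gives $\max_t|y_t|\le CN^{-2/5}$, except with probability $2NK\exp(-cN^{1/5}/K)$. On this event $\partial_zf=-1+O(N^{-2/5})$ along the run, and hence
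\begin{equation}
\label{eq:clock}
\norm{\theta_t-(\bar z_t,0)}\le CN^{-2/5}\qquad\text{for all }t.
\end{equation}

The linear readout $Y^\circ$ satisfies Eq.~\eqref{eq:y} at $t=N$, with $\theta_{u-K}$ replaced by $(\bar z_{u-K},0)$. Subtract the two sums, and multiply term $u$ by the indicator that the bound in Eq.~\eqref{eq:clock} holds at time $u-K$. The terms are still martingale differences in each class, and they now have size $O(N^{-2/5})$. Azuma's inequality gives $|Y-Y^\circ|\le CN^{-4/5}$ with the same bound on the failure probability. Since $K\le CN^{1/20}\log N$, the total failure probability is below $e^{-N^{1/8}}$.

\emph{The bound on $Q$.} We have $-P'(v)\le P(v)/(2v)$. Differentiating Eq.~\eqref{eq:A} therefore gives
\[
\frac{\partial A_{w_u}}{\partial a_u}\ge\sum_{t\ge u}\kappa_{tu}P(\hat v_t)\Bigl(1-\frac{\nu_{tu}a_u^2}{\hat v_t}\Bigr).
\]
Every term is nonnegative. For $u\ge2$ the term $t=u$ is at least $c$, because $\nu_{uu}\le2/3$. Hence $\E_\alpha[\alpha_{ik}A_i(w)]\ge0$ for every order. It is at least $cJ^{-r}$ when $i=w_u$ and $\bar z_{u-1}$ lies in the middle third of cell $k$. A uniform order does this with probability at least $c/J$, so
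\[
\E_\alpha[\alpha_{ik}\bar A_i]\ge cJ^{-r-1}.
\]
In $n$ fixed runs, block $i$ is visited in at most $n$ of the $2n$ cells. For each other cell $k$, none of the $A_i(w^j)$ depends on $\alpha_{ik}$. Bessel's inequality gives $Q\ge cnJ^{-2r-2}\ge cn^{-(2r+1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Upper bounds.}
In the stated range $K\le CN^{1/20}\log N$ and $\delta^2\ge N^{-1/10}$, so $\varepsilon_N/\delta^2\to0$ uniformly. Evaluation noise adds at most $\delta^2/(4N)$ to the squared error of the mean. The available design sizes are within a constant factor of any prescribed size. Theorem~\ref{thm:design} therefore gives both upper bounds.

\paragraph{Lower bounds.}
Suppose an $n$-run protocol succeeds. If $n>\delta^{-2}$ there is nothing to prove. Otherwise $n\le N^{1/10}$, and Proposition~\ref{prop:reduction} applies to each hard family contained in the class.

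Family (ii) gives $cn^{-(2r+1)}\le41\delta^2$, so $n\ge c\delta^{-2/(2r+1)}$ on $\mathcal C_r$.

For $\gamma>0$, family (i) yields weights with $Q\le41\delta^2$ and $\norm\omega_1\le\sqrt{82n}\,\delta/\tau\le10/\tau$. The condition $n\log(2+\norm\omega_1)\le c\gamma N$ then holds for large $N$. Proposition~\ref{prop:hard}(i) gives $n\ge c\gamma/(\delta^2\log(1/\tau))$ on both classes. The larger of two lower bounds is at least half their sum, which completes the proof.\qed

\paragraph{Independent seeds.}
In the same range, Proposition~\ref{prop:expansion} and the position estimate of Appendix~\ref{app:design} give $\Var Y\le C/N$. Family (ii), with $n=1$ and $\omega=1$, has $Q\ge c$ for every order. Averaging over orders and using property (b) produces a problem with $\Var Y\ge c/N$. This gives the first row of Table~\ref{tab:scope}.

\end{document}
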